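\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\begin{frontmatter}

\title{Discrete-time Flatness under Linearization:\\
A Short Proof by Variation of Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns submersive time-varying discrete-time systems which
are flat in a neighborhood of a trajectory. By a theorem of Kolar,
Diwold, Gstöttner and Schöberl, the linearization along that trajectory
is globally flat, and a flat output with its parameterization is found
by linearizing those of the nonlinear system. We prove this theorem in a
few lines, by perturbing an initial state and finitely many input values
and differentiating with respect to one scalar parameter. No Lie
derivatives, differential forms or commutation rules for shift operators
are needed, and continuous differentiability of the maps involved
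suffices. Perturbing the flat output instead shows that a
parameterization which satisfies the system equations identically keeps
this property under linearization. Two examples accompany the proof.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Flatness goes back to the work of Fliess, Lévine, Martin and Rouchon on
continuous-time systems, see \cite{FLMR:1995}. The trajectories of a flat
system can be written down without integration, which makes the property
valuable for planning and tracking. Deciding whether a system has it is
difficult, so that simple obstructions are welcome. A classical one
arises because flatness, and with it controllability, is passed on to
the linearization along a trajectory (see e.g. \cite{Rudolph:2021}).

In discrete time, a flat output may involve past as well as future values
of the system variables, see \cite{GM:2020} and \cite{DKS:2022}. Efficient
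tests are available for the subclasses of forward-flat systems
(\cite{KDS:2019}) and backward-flat systems (\cite{KSS:2026}), but not
for the general case. For that case, \cite{KDGS:2022} proved that a
submersive system which is flat near a trajectory has a flat
linearization along it, with the linearized flat output and the
linearized parameterization. They write linearization as a Lie derivative
on an enlarged coordinate space and define a second shift operator on
this space. The central step is a commutation identity between the Lie
derivative and the two shifts, which is checked term by term and then
iterated. A separate index calculation shows that the linearized
parameterization satisfies the linearized system equations. The same
argument can be phrased with the 1-forms of \cite{AKM:1996}, see also
\cite{BKK:2017}. One then extends the shift to 1-forms, uses that it
commutes with the differential, and identifies it along the trajectory
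with the shift of the linearized system.

The aim of this note is a proof of the full theorem which dispenses with
these constructions. On a finite time window, each solution of the
linearized system is the derivative of a one-parameter family of
solutions of the nonlinear system. The equations which express flatness
hold for the whole family, so it is enough to differentiate them.
Varying the initial state and the input is the classical way of
obtaining a linearization (see e.g. Chapter~2 of \cite{Sontag:1998}),
and the description of flatness by trajectories is that of
\cite{DKS:2022}. Our contribution is only the observation that the two
together give the theorem at once. The proof uses nothing but the chain
rule.

Section 2 fixes the notion of flatness. The theorem is stated and proved
in Section 3, and Section 4 applies it to two examples.

\paragraph*{Notation}

For a sequence $y$ we write $y_{[\alpha]}(k)=y(k+\alpha)$ and
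$y_{[\alpha,\beta]}(k)=(y(k+\alpha),\ldots,y(k+\beta))$, which is empty if
$\alpha>\beta$. Superscripts on system variables label components, and a
bar marks the reference trajectory. For a map $h(k,\cdot)$, the symbol
$Dh_{k}$ stands for its Jacobian matrix at the reference value of its
arguments at time $k$. A prime means
$\mathrm{d}/\mathrm{d}\varepsilon$ at $\varepsilon=0$.

\section{Flatness of Time-varying Discrete-time Systems}

Let $(\bar{x}(k),\bar{u}(k))$, $k\in\mathbb{Z}$, be a trajectory of the
system
\begin{equation}
x(k+1)=f(k,x(k),u(k))\label{eq:f}
\end{equation}
with $n$ states and $m$ inputs. As in \cite{KDGS:2022}, the system is
assumed to be submersive, i.e., $\mathrm{rank}(\partial_{(x,u)}f)=n$, and
we fix $m$ further variables
\begin{equation}
\zeta(k)=g(k,x(k),u(k))\label{eq:g}
\end{equation}
such that the square matrix $\partial_{(x,u)}(f,g)$ is regular along the
reference. Flatness concerns an $m$-dimensional output
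\begin{equation}
y(k)=\varphi(k,\zeta_{[-q_{1},-1]}(k),x(k),u_{[0,q_{2}]}(k))\label{eq:phi}
\end{equation}
and a relation
\begin{equation}
(x(k),u(k))=F(k,y_{[0,r]}(k))\label{eq:F}
\end{equation}
with fixed integers $q_{1},q_{2},r\geq0$. For each $k$, the maps
$f,g,\varphi,F$ are assumed to be $C^{1}$ near the reference values of
their arguments.

A solution of (\ref{eq:f}) on the finite window
\[
I_{k}=\{k-q_{1},\ldots,k+r+q_{2}\}
\]
determines $\zeta$ on $I_{k}$ by (\ref{eq:g}), and then
$y(k),\ldots,y(k+r)$ by (\ref{eq:phi}). It thus determines both sides of
(\ref{eq:F}).

\begin{defn}
\label{def:flat} The system (\ref{eq:f}) is flat near
$(\bar{x},\bar{u})$, with flat output $\varphi$ and parameterization $F$,
if for each $k$ the relation (\ref{eq:F}) holds for all solutions on
$I_{k}$ which are sufficiently close to the reference. It is globally
flat if no closeness is required.
\end{defn}

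This is the condition of Definition~1 in \cite{KDGS:2022}, imposed near a
trajectory as in their main result. There, (\ref{eq:F}) is read as an
identity in the coordinates
\[
p=(\zeta_{[-q_{1},-1]}(k),x(k),u_{[0,r+q_{2}]}(k))\,,
\]
the $\alpha$-th forward-shift of $\varphi$ being $y(k+\alpha)$ expressed
by $p$ through (\ref{eq:f})--(\ref{eq:phi}). Every solution on $I_{k}$
has such coordinates. Conversely, every $p$ near $\bar{p}$ belongs to a
solution near the reference, found by iterating $f$ forward and the local
inverse of $(f,g)$ backward. Hence the two readings agree. For linear $f$
and $g$ the inverse is global, and they agree globally.

The description of flatness as a one-to-one correspondence with arbitrary
sequences $y$ (\cite{DKS:2022}, Section~II-A) contains two more
requirements. To state them, start from a sequence $y$, and define $x,u$
by (\ref{eq:F}) and $\zeta$ by (\ref{eq:g}). For each $k$ and all $y$
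which are close to $\bar{y}$ at the finitely many time-steps involved,
one asks that
\begin{itemize}
\item[(P)] the system equation (\ref{eq:f}) holds at time $k$,
\item[(Q)] the output equation (\ref{eq:phi}) holds at time $k$.
\end{itemize}
Neither is needed for the flatness of the linearized system. We list them
separately in order to show that each of them is inherited as well.

\section{Flatness of the Linearized System}

Replacing the four maps in (\ref{eq:f})--(\ref{eq:F}) by their Jacobian
matrices along the reference gives
\begin{align}
\Delta x_{[1]} & =Df_{k}\cdot(\Delta x,\Delta u)\label{eq:Df}\\
\Delta\zeta & =Dg_{k}\cdot(\Delta x,\Delta u)\label{eq:Dg}\\
\Delta y & =D\varphi_{k}\cdot(\Delta\zeta_{[-q_{1},-1]},\Delta x,
\Delta u_{[0,q_{2}]})\label{eq:Dphi}\\
(\Delta x,\Delta u) & =DF_{k}\cdot\Delta y_{[0,r]}\,,\label{eq:DF}
\end{align}
where all sequences are evaluated at $k$. Equation (\ref{eq:Df}) is the
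linearized system, with $Df_{k}=[A(k)\;\;B(k)]$. The matrix formed by
$Df_{k}$ and $Dg_{k}$ is regular by assumption, so (\ref{eq:Df}) is
submersive and (\ref{eq:Dg}) is an admissible choice of the variables
(\ref{eq:g}) for it.

\begin{thm}
\label{thm:main} Under the assumptions of Section 2, let (\ref{eq:f}) be
flat near $(\bar{x},\bar{u})$ with flat output $\varphi$ and
parameterization $F$.
\begin{itemize}
\item[(a)] The linearized system (\ref{eq:Df}) is globally flat, with flat
output (\ref{eq:Dphi}) and parameterization (\ref{eq:DF}).
\item[(b)] For an arbitrary sequence $\Delta y$, define
$\Delta x,\Delta u$ by (\ref{eq:DF}) and $\Delta\zeta$ by (\ref{eq:Dg}).
If (P) holds, these sequences satisfy (\ref{eq:Df}). If (Q) holds, they
satisfy (\ref{eq:Dphi}).
\end{itemize}
\end{thm}

Part (a) is the main result of \cite{KDGS:2022}. The statement on (P) is
the supplement at the end of their Section~3, where (P) appears as
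identity (30).

\begin{pf}
(a) Fix $k$ and any solution $(\Delta x,\Delta u)$ of (\ref{eq:Df}) on
$I_{k}$, with $\Delta\zeta$ and $\Delta y$ given by (\ref{eq:Dg}) and
(\ref{eq:Dphi}). We have to show (\ref{eq:DF}) at time $k$. Put
$k_{0}=k-q_{1}$, and let $(x_{\varepsilon},u_{\varepsilon})$ be the
solution of the nonlinear system (\ref{eq:f}) on $I_{k}$ with
\begin{equation}
x_{\varepsilon}(k_{0})=\bar{x}(k_{0})+\varepsilon\Delta x(k_{0})\,,\quad
u_{\varepsilon}=\bar{u}+\varepsilon\Delta u\,.\label{eq:var}
\end{equation}
Define $\zeta_{\varepsilon}$ and
$y_{\varepsilon}(k),\ldots,y_{\varepsilon}(k+r)$ by (\ref{eq:g}) and
(\ref{eq:phi}). All these values equal the reference for $\varepsilon=0$
and arise from finitely many compositions of $C^{1}$ maps. For small
$|\varepsilon|$ they therefore exist, are $C^{1}$ in $\varepsilon$, and by
flatness satisfy (\ref{eq:F}) at time $k$.

Differentiate (\ref{eq:f})--(\ref{eq:F}) at $\varepsilon=0$. By the chain
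rule, $x',u',\zeta',y'$ satisfy (\ref{eq:Df})--(\ref{eq:DF}) at the same
time-steps. By (\ref{eq:var}) we have $x'(k_{0})=\Delta x(k_{0})$ and
$u'=\Delta u$. The recursion (\ref{eq:Df}) thus gives $x'=\Delta x$ on
$I_{k}$, then (\ref{eq:Dg}) gives $\zeta'=\Delta\zeta$, and
(\ref{eq:Dphi}) gives $y'=\Delta y$. The remaining equation (\ref{eq:DF})
is the claim.

(b) Put $y_{\varepsilon}=\bar{y}+\varepsilon\Delta y$, and define
$x_{\varepsilon},u_{\varepsilon}$ by (\ref{eq:F}) and
$\zeta_{\varepsilon}$ by (\ref{eq:g}). On any finite window this is
possible for small $|\varepsilon|$. For $\varepsilon=0$ we obtain the
reference, since it satisfies (\ref{eq:F}). Hence the derivatives
$x',u',\zeta'$ are the sequences $\Delta x,\Delta u,\Delta\zeta$ of the
statement. Now fix $k$. Under (P), equation (\ref{eq:f}) holds at time $k$
for small $|\varepsilon|$, and its derivative is (\ref{eq:Df}). Under (Q)
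the same is true of (\ref{eq:phi}), whose derivative is (\ref{eq:Dphi}).
\hfill$\square$
\end{pf}

No commutation lemma is required, because a shift of $y_{\varepsilon}$ is
just another entry of the same sequence. The neighborhoods in
Definition~\ref{def:flat} may also shrink with $k$, since only one finite
window is used at a time.

A variable which is absent from $\varphi$ or from a component of $F$ has
coefficient zero in the corresponding linearization. Thus componentwise
bounds on the shift orders carry over. For instance, if the
parameterizations of $x$ and $u$ involve $y^{j}$ only up to the shifts
$r^{j}-1$ and $r^{j}$, respectively, then so do those of $\Delta x$ and
$\Delta u$ with $\Delta y^{j}$. Forward-flatness, which is the case
$q_{1}=0$, is preserved for the same reason.

The necessary condition for flatness follows directly: if (\ref{eq:f}) is
flat near the reference and (P) holds, then (\ref{eq:Df}) is reachable.
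Indeed, prescribe states at times $k_{i}$ and $k_{f}>k_{i}+r$. Each of them
lies on a solution of (\ref{eq:Df}) on $\mathbb{Z}$, as every $Df_{k}$ is
surjective. Let $\Delta y$ agree with the flat output of the first solution
before $k_{f}$, and with that of the second from $k_{f}$ on. By (b),
equation (\ref{eq:DF}) turns $\Delta y$ into a solution, and by (a) this
solution passes through both states.

\begin{rem}
For time-varying maps, (P) is a genuine hypothesis in (b) and does not
follow from Definition~\ref{def:flat} alone. Take $x(k+1)=u(k)$ with
$n=m=1$ and $\zeta=x$. Let $y(k)=x(k)$ for $k\leq0$ and $y(k)=\zeta(k-1)$
for $k\geq1$. A parameterization is given by
\[
x=\begin{cases}
y\,, & k\leq0\\
y_{[1]}\,, & k\geq1
\end{cases}\qquad u=\begin{cases}
y_{[1]}\,, & k\leq-2\\
y_{[2]}\,, & k\geq-1\,.
\end{cases}
\]
It turns the system equation $x(0)=u(-1)$ into $y(0)=y(1)$, which is not
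an identity. As all maps are linear, the same happens for the
linearization.
\end{rem}

\section{Examples}

Both examples use the system
\begin{equation}
\begin{array}{ccl}
x_{[1]}^{1} & = & x^{1}+u^{1}\\
x_{[1]}^{2} & = & x^{2}+u^{2}\\
x_{[1]}^{3} & = & x^{3}+u^{1}u^{2}
\end{array}\label{eq:ex}
\end{equation}
with $\zeta=(x^{1},x^{2})$, taken from \cite{KDGS:2022}. Under
linearization the first two equations keep their form, and the third
becomes
\begin{equation}
\Delta x_{[1]}^{3}=\Delta x^{3}+\bar{u}^{2}\Delta u^{1}
+\bar{u}^{1}\Delta u^{2}\,.\label{eq:exlin}
\end{equation}

\subsection{A Flat Case}

The flat output given in that paper is
\[
y^{1}=\zeta_{[-1]}^{1}\,,\quad
y^{2}=x^{3}-x^{2}(x^{1}-\zeta_{[-1]}^{1})\,.
\]
Along solutions we have $y^{2}=x^{3}-x^{2}u_{[-1]}^{1}$ and
$y_{[1]}^{2}=x^{3}-x^{2}u^{1}$. With the abbreviation
$d=y^{1}-2y_{[1]}^{1}+y_{[2]}^{1}=u^{1}-u_{[-1]}^{1}$, the map $F$ is
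obtained successively from
\begin{align*}
x^{1} & =y_{[1]}^{1}\,, & u^{1} & =x_{[1]}^{1}-x^{1}\,,\\
x^{2} & =(y^{2}-y_{[1]}^{2})/d\,, & u^{2} & =x_{[1]}^{2}-x^{2}\,,\\
x^{3} & =y_{[1]}^{2}+x^{2}u^{1}\,.
\end{align*}
So (\ref{eq:ex}) is flat near every trajectory with $\bar{d}(k)\neq0$ for
all $k$. The family (\ref{eq:var}) is explicit here: we have
$x_{\varepsilon}^{i}=\bar{x}^{i}+\varepsilon\Delta x^{i}$ for $i=1,2$, and
\[
x_{\varepsilon}^{3}(l)=\bar{x}^{3}(l)+\varepsilon\Delta x^{3}(l)
+\varepsilon^{2}\sum_{j=k_{0}}^{l-1}\Delta u^{1}(j)\Delta u^{2}(j)\,.
\]
The last term makes the family an exact solution of (\ref{eq:ex}) and
drops out upon differentiation. Theorem~\ref{thm:main} yields the flat
output
\begin{align*}
\Delta y^{1} & =\Delta\zeta_{[-1]}^{1}\\
\Delta y^{2} & =\Delta x^{3}-\bar{u}_{[-1]}^{1}\Delta x^{2}
-\bar{x}^{2}(\Delta x^{1}-\Delta\zeta_{[-1]}^{1})
\end{align*}
and, with $\Delta d=\Delta y^{1}-2\Delta y_{[1]}^{1}+\Delta y_{[2]}^{1}$,
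the parameterization
\begin{align*}
\Delta x^{1} & =\Delta y_{[1]}^{1}\\
\Delta x^{2} & =(\Delta y^{2}-\Delta y_{[1]}^{2}
-\bar{x}^{2}\Delta d)/\bar{d}\\
\Delta u^{i} & =\Delta x_{[1]}^{i}-\Delta x^{i}\,,\quad i=1,2\\
\Delta x^{3} & =\Delta y_{[1]}^{2}+\bar{u}^{1}\Delta x^{2}
+\bar{x}^{2}\Delta u^{1}\,.
\end{align*}
For $\bar{u}(k)=(k,-k)$ and $\bar{x}^{2}(k)=-k(k-1)/2$ we have $\bar{d}=1$
and recover the formulas in Section~4.1 of \cite{KDGS:2022}.

\subsection{A Non-Flat Case}

Now take a trajectory of (\ref{eq:ex}) with constant input $\bar{u}$, for
instance an equilibrium. Then $\bar{d}=0$, and the above parameterization
is singular. Another choice of flat output does not help. By
(\ref{eq:exlin}), the quantity
\[
\Delta x^{3}-\bar{u}^{2}\Delta x^{1}-\bar{u}^{1}\Delta x^{2}
\]
is constant along every solution of the linearized system, which is
therefore not reachable. Hence, near such a trajectory, (\ref{eq:ex}) has
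no $C^{1}$ flat output with a $C^{1}$ parameterization satisfying (P).

\section{Conclusion}

For a submersive discrete-time system which is flat near a trajectory,
the flatness of the linearization follows by differentiating the four
defining equations along one family of solutions. This single step also
delivers the linearized flat output and the linearized parameterization.
If the nonlinear maps satisfy (P) and (Q) in addition, a variation of the
flat output shows that their linearizations are mutually inverse
bijections between the solutions of the linearized system and arbitrary
sequences in $\mathbb{R}^{m}$.

\begin{thebibliography}{10}

\bibitem[Aranda-Bricaire et~al.(1996)]{AKM:1996}
Aranda-Bricaire, E., Kotta, Ü., and Moog, C.H. (1996).
Linearization of discrete-time systems.
\emph{SIAM Journal on Control and Optimization}, 34(6), 1999--2023.

\bibitem[Belikov et~al.(2017)]{BKK:2017}
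Belikov, J., Kaldmäe, A., and Kotta, Ü. (2017).
Global linearization approach to nonlinear control systems: a brief
tutorial overview.
\emph{Proceedings of the Estonian Academy of Sciences}, 66(3), 243--263.

\bibitem[Diwold et~al.(2022)]{DKS:2022}
Diwold, J., Kolar, B., and Schöberl, M. (2022).
A trajectory-based approach to discrete-time flatness.
\emph{IEEE Control Systems Letters}, 6, 289--294.

\bibitem[Fliess et~al.(1995)]{FLMR:1995}
Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1995).
Flatness and defect of non-linear systems: introductory theory and
examples.
\emph{International Journal of Control}, 61(6), 1327--1361.

\bibitem[Guillot and Millérioux(2020)]{GM:2020}
Guillot, P. and Millérioux, G. (2020).
Flatness and submersivity of discrete-time dynamical systems.
\emph{IEEE Control Systems Letters}, 4(2), 337--342.

\bibitem[Kolar et~al.(2022)]{KDGS:2022}
Kolar, B., Diwold, J., Gstöttner, C., and Schöberl, M. (2022).
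Discrete-time flatness and linearization along trajectories.
arXiv:2210.09247.

\bibitem[Kolar et~al.(2019)]{KDS:2019}
Kolar, B., Diwold, J., and Schöberl, M. (2019).
Necessary and sufficient conditions for difference flatness.
arXiv:1909.02868.

\bibitem[Kolar et~al.(2026)]{KSS:2026}
Kolar, B., Schrotshamer, J., and Schöberl, M. (2026).
A geometric characterization of backward-flat nonlinear discrete-time
systems. arXiv:2612.13286.

\bibitem[Rudolph(2021)]{Rudolph:2021}
Rudolph, J. (2021).
\emph{Flatness-Based Control: An Introduction}. Shaker Verlag, Düren.

\bibitem[Sontag(1998)]{Sontag:1998}
Sontag, E.D. (1998).
\emph{Mathematical Control Theory: Deterministic Finite Dimensional
Systems}, 2nd edition. Springer, New York.

\end{thebibliography}

\end{document}
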